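# Relative-Error Comparison of Feature Embeddings: A Complexity Threshold for Radial Kernel Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Pairwise Embedding Comparison (SPEC) explains how two embeddings of $n$ samples differ through the eigenvectors of the difference $\Lambda$ of their normalized kernel matrices. Its scalable implementation has additive error, which can exceed $\|\Lambda\|$ when the embeddings are close or differ only on a small group. We locate the threshold for approximating $\Lambda$ in subquadratic time with spectral error $\varepsilon\|\Lambda\|$.

We consider arbitrary embeddings of total dimension $d$ and quasi-polynomial aspect ratio, compared through the same decreasing convex function of squared distance. The relevant parameter is the kernel's steepness $P$. It is constant for rational quadratic kernels, and of order $(\text{diameter}/\text{bandwidth})^2$ for the Gaussian kernel. For $P=o(\log n)$, we compute a sparse relative-error approximation in time $n^{1+o(1)}d^2/\varepsilon^2$. For $P\le C\ln n$, we obtain relative error $n^{-1/10}$ in time $\widetilde O(d^2n^{2-\Omega(1/C^2)})$. For Gaussian kernels with $P=\omega(\log n)$, even approximating $\|\Lambda\|$ within a factor $n$ takes time $n^{2-o(1)}$ under the randomized Strong Exponential Time Hypothesis (SETH).

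If any fixed inverse-polynomial additive error is also allowed, the subquadratic algorithm applies at every bandwidth to every scale mixture of Gaussian kernels.

## 1. Introduction

Jalali et al. (2025) compare two embeddings $\psi_1,\psi_2$ of a dataset through the matrix $\Lambda=\frac1n(K_{\psi_1}-K_{\psi_2})$. Its leading eigenvectors point to samples that the embeddings group differently. Its spectral norm, called SPEC-diff, is a distance that they minimize to align one embedding with the other.

For Gaussian kernels, they replace each kernel by $m$ random Fourier features and prove an additive error bound of order $m^{-1/2}$. This bound is informative only if $m\gtrsim\|\Lambda\|^{-2}$. A disagreement confined to $s$ samples has $\|\Lambda\|\le s/n$, so for $s\le\sqrt n$ it takes quadratic time just to write down the required features. The same difficulty arises for nearby checkpoints of one model. It also arises during alignment, whose purpose is to make $\|\Lambda\|$ small. We therefore ask for an approximation satisfying

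$$\|\widehat\Lambda-\Lambda\|\le\varepsilon\|\Lambda\|. \tag{1}$$

The standard tools do not give (1). Approximating the two kernels separately leaves an error that need not shrink as the embeddings approach each other. Low-rank approximations cannot work in general (Proposition 1). Relative-error methods based on density estimation need nonnegative entries. Finally, (1) cannot be achieved for a general signed matrix without keeping most of its entries, as a Hadamard matrix shows.

We prove that kernel differences cancel far less than general signed matrices do. For a decreasing radial kernel, $\Lambda$ has the same sign pattern as a difference of two squared-distance matrices, which has rank at most $d+2$. Wherever the slope of the kernel is roughly constant, this low-rank matrix certifies that large entries force a large eigenvalue. Both of our algorithms find such regions. The first uses small cells found by hashing. The second uses large classes of samples that have nearly equal distances to almost all other samples.

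Under the assumptions of Section 3, our contributions are as follows.

- For kernels of constant steepness, we characterize SPEC-diff by the distortion of a single group of samples, up to a factor $\widetilde O(\sqrt d)$ (Theorem 1).
- For the same kernels, we achieve (1) in time $\widetilde O(nd^2/\varepsilon^2)$ with $\widetilde O(nd/\varepsilon^2)$ nonzero entries. Steepness $o(\log n)$ costs a further factor $n^{o(1)}$ (Theorem 2).
- For steepness $O(\log n)$ and $d=n^{o(1)}$, we achieve (1) in truly subquadratic time (Theorem 3). Up to any fixed inverse-polynomial additive error, this covers the Gaussian kernel at every bandwidth (Corollary 1).
- Under SETH, we show that steepness $O(\log n)$ is the limit of truly subquadratic computation (Theorem 4).

The results are theoretical. In particular, the exponent saved in Theorem 3 is very small.

## 2. Related Work

**Comparison of embeddings.** Centered kernel alignment (Kornblith et al., 2019) summarizes two kernel matrices by a scalar. SPEC (Jalali et al., 2025) introduced the use of their difference to explain mismatches. KODA (Wu et al., 2026) uses a constrained quadratic program and also scales through random features with additive error. X-PEC (Madani et al., 2026) compares Laplacians of nearest-neighbor graphs. We know of no earlier subquadratic algorithm with the worst-case guarantee (1) for high-dimensional non-polynomial kernels.

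**Fast linear algebra for one kernel matrix.** Backurs et al. (2021) and Shah et al. (2025) approximate the top eigenvalue of one Gaussian kernel matrix to fixed relative error in time $dn^{1.173+o(1)}$, using nonnegativity. Indyk et al. (2025) multiply by signed vectors under a sparsity assumption.

The closest work is that of Alman et al. (2020). They sparsify the Laplacian of one kernel graph with overhead $2^{O(\sqrt{L\log n})}$ when the kernel is multiplicatively Lipschitz with exponent $L$, and they prove hardness for rapidly decaying kernels. Our steepness condition is of the same kind, imposed on the derivative of the kernel. The errors in all these works are measured against a single kernel or are additive, so they do not imply (1).

Our lower bound follows the closest-pair approach of Alman et al. (2020) and rests on Rubinstein (2018). Shah et al. (2025) prove a related bound for the norm of an asymmetric Gaussian kernel matrix.

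**Techniques.** Divided differences of entrywise matrix functions appear in Hiai (2009). Pairing a matrix with a low-rank matrix of the same signs is an idea from sign-rank bounds (Forster, 2002). We also use entry sampling (Achlioptas & McSherry, 2007; Chen et al., 2015), Euclidean hashing (Datar et al., 2004), nearest-neighbor tables (Kushilevitz et al., 2000), covers built from mistake bounds (Zhang, 2002), and barycentric spanners (Awerbuch & Kleinberg, 2008). Our classes are approximate analogues of partitions with low crossing number (Chazelle & Welzl, 1989).

## 3. Preliminaries

### 3.1. Embeddings and the kernel difference matrix

For samples $x_1,\dots,x_n$, write $p_i=\psi_1(x_i)\in\mathbb R^{d_1}$ and $q_i=\psi_2(x_i)\in\mathbb R^{d_2}$. Put $d=d_1+d_2$ and $r=d+2$. Both embeddings use one radial profile $\kappa$. Different bandwidths are absorbed by rescaling one embedding. Define

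$$a_{ij}=\|p_i-p_j\|^2,\qquad b_{ij}=\|q_i-q_j\|^2,\qquad \Delta_{ij}=\kappa(a_{ij})-\kappa(b_{ij}).$$

Then $\Lambda=\Delta/n$, and SPEC-diff is $\|\Lambda\|$. We write $\tau=\|\Delta\|$. For matrices, $\|\cdot\|$ is the spectral norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $|\Delta|$ is the entrywise absolute value.

After a common rescaling, we assume that **all nonzero squared distances lie in a known interval $[1,\Phi]$ with $\log\Phi\le(\log n)^{O(1)}$**. This holds for fixed-point coordinates with polylogarithmically many bits. Embedded points may coincide.

Our upper bounds count arithmetic operations and evaluations of $\kappa$ and $\kappa'$. Running times and output sizes are expectations. The notation $\widetilde O$ hides powers of $\log n$, and "with high probability" means with probability $1-O(1/n)$. We assume $n$ is sufficiently large.

### 3.2. Profiles and steepness

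**Definition 1.** A *profile* is a continuous convex function $\kappa$ on $[0,\Phi]$ such that $w=-\kappa'$ is continuous and positive on $(0,\Phi]$. For $P\ge1$, it is *$P$-steep* if

$$w(s)\le(t/s)^P\,w(t)\qquad\text{for all }1\le s\le t\le\Phi.$$

It suffices that $-sw'(s)/w(s)\le P$ on $[1,\Phi]$. With $D=\sqrt\Phi$ denoting the diameter bound, this gives the following values.

| Kernel | $\kappa(s)$ | $P$ |
|---|---|---|
| Rational quadratic | $(1+s/\sigma^2)^{-\beta}$ | $1+\beta$ |
| Exponential | $e^{-\sqrt s/\sigma}$ | $1+D/(2\sigma)$ |
| Gaussian | $e^{-s/(2\sigma^2)}$ | $\max\{1,D^2/(2\sigma^2)\}$ |

A *Schoenberg profile* is a nonconstant function $\kappa(s)=\int e^{-ts}\,d\mu(t)$, where $\mu$ is a probability measure on $[0,\infty)$. These are exactly the nonconstant, continuous, normalized radial kernels that are positive definite in every dimension (Schoenberg, 1938).

### 3.3. Factoring the difference

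Let $E_{ij}=b_{ij}-a_{ij}$, and let $z_i=(1,\|q_i\|^2-\|p_i\|^2,p_i,q_i)\in\mathbb R^r$. Expanding the squares gives $E_{ij}=z_i^\top Jz_j$ for a fixed symmetric matrix $J$. Hence $\operatorname{rank}E\le r$.

Extend $w$ beyond $\Phi$ by the constant $w(\Phi)$, which preserves steepness. For $a,b\in\{0\}\cup[1,\infty)$, not both zero, set

$$W(a,b)=\int_0^1w\big((1-t)a+tb\big)\,dt,$$

and put $W(0,0)=W(0,1)$. With $W_{ij}=W(a_{ij},b_{ij})>0$, we have

$$\Delta_{ij}=W_{ij}E_{ij}. \tag{2}$$

The function $W$ is nonincreasing in each argument. If $\kappa$ is $P$-steep and $c\ge1$, then

$$a'\le ca,\quad b'\le cb\qquad\Longrightarrow\qquad W(a,b)\le c^P\,W(a',b'). \tag{3}$$

By monotonicity, it suffices to check this for $(a',b')=(ca,cb)$. For $a,b\ge1$, it follows from Definition 1. For $a=0$ and $b\ge1$, it follows from $W(0,cb)=\frac1{cb}\int_0^{cb}w\ge W(0,b)/c$. The remaining cases are symmetric or trivial.

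## 4. A Geometric Characterization of SPEC-diff

For $1\le P\le\log_2n$, let

$$\Gamma=\min\Big\{(\log n)^{O(P)},\ 2^{O(\sqrt{P\log n})}\Big\}.$$

The constants in the exponents are absolute and may change from line to line. Thus $\Gamma$ is polylogarithmic for constant $P$, and it is $n^{o(1)}$ for $P=o(\log n)$.

**Definition 2.** Let $S\subseteq[n]$ have squared diameters $a_S$ and $b_S$ in the two embeddings. Its *mismatch* is

$$M(S)=W(a_S,b_S)\,\big\|E[S,S]\big\|_F.$$

The mismatch vanishes exactly when the two embeddings of $S$ are congruent. It measures the change in the distances within $S$, discounted according to the extent of $S$.

**Theorem 1.** *If $\kappa$ is $P$-steep with $P\le\log_2n$, then*

$$\frac{\max_SM(S)}{\sqrt{d+2}}\ \le\ \|\Delta\|\ \le\ \big\|\,|\Delta|\,\big\|\ \le\ \widetilde O(\Gamma)\max_SM(S).$$

*With high probability, a set $S$ with $\|\,|\Delta|\,\|\le\widetilde O(\Gamma)M(S)$ can be found in time $\widetilde O(\Gamma nd^2)$.*

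All proofs are in Appendix A.

Jalali et al. (2025) note that their method presumes mismatches to be spectrally detectable. Theorem 1 gives a quantitative form of this premise. At constant steepness, cancellation between positive and negative entries reduces the spectral norm by a factor of at most $\widetilde O(\sqrt d)$. For general matrices, the factor can be $\sqrt n$.

## 5. Relative-Error Computation of the Kernel Difference

Both algorithms choose probabilities $\pi_{ij}$ and keep each unordered pair independently with that probability. They output the symmetric matrix $\widehat\Lambda$ with entries $\Lambda_{ij}/\pi_{ij}$ on the kept pairs and zeros elsewhere. Neither needs an estimate of $\|\Lambda\|$.

### 5.1. Almost-linear time

**Algorithm 1: Sampling within cells**

1. Compute the $N$ partitions of Lemma 1, with diameter factor $c$. Set $m=12Nc^{2P}r\varepsilon^{-2}\ln n$.
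2. For each cell $S$ with $E[S,S]\ne0$ and each $i\in S$, compute $\nu_i=\|E[i,S]\|^2/\|E[S,S]\|_F^2$. Also compute the leverage score $h_i$ of $z_i$ among $(z_j)_{j\in S}$.
3. In each such cell, let $i$ nominate every other $j\in S$ independently with probability $\alpha_i^S=\min\{1,m(\nu_i+h_i/r)\}$.
4. Keep the nominated pairs, for which $\pi_{ij}=1-\prod_{S\ni i,j}(1-\alpha_i^S)(1-\alpha_j^S)$.

**Theorem 2.** *Let $\kappa$ be $P$-steep with $P\le\log_2n$, and let $0<\varepsilon<1$. Algorithm 1 runs in time $\widetilde O(\Gamma nd^2/\varepsilon^2)$. Its output has $\widetilde O(\Gamma nd/\varepsilon^2)$ nonzero entries and satisfies $\|\widehat\Lambda-\Lambda\|\le\varepsilon\|\Lambda\|$ with high probability.*

For a fixed rational quadratic kernel and fixed $\varepsilon$, the cost is $\widetilde O(nd^2)$ at every bandwidth. Up to logarithms, this is what SPEC spends on the linear kernel.

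### 5.2. Subquadratic time

When $P$ is a large multiple of $\log n$, the slope of the kernel varies too much within a cell for Algorithm 1 to help. We instead group samples by their distances to a few random landmarks.

Suppose $P\le C\ln n$. For a small absolute constant $c_0$, set

$$\eta=\frac1{100C},\qquad\delta=c_0\eta^2,\qquad g=\lceil n^{\delta}\rceil,\qquad T=\lceil n^{2\delta}\rceil,\qquad\theta=\frac{5\ln n}{T}. \tag{4}$$

**Algorithm 2: Screening with landmarks**

1. If $r>g$, compute $\Lambda$ exactly and stop.
2. Draw $T$ landmarks and form the classes of Lemma 3. Cut each class into groups of size $g$, with at most one smaller group per class.
3. Call a pair $(i,G)$ of a sample and a group a *segment*. For each segment, use Lemma 5 to obtain estimates $\tilde a$ of $\min_{j\in G}a_{ij}$ and $\tilde b$ of $\min_{j\in G}b_{ij}$. Compute the score
$$U_{i,G}=W(\tilde a,\tilde b)\,\|E[i,G]\|.$$
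4. Select the $\lceil8\theta n^2\rceil$ segments with the largest scores.
5. Set $\pi_{ij}=1$ if $(i,j)$ or $(j,i)$ lies in a selected segment, and $\pi_{ij}=n^{-1/10}$ otherwise. Sample accordingly.

**Theorem 3.** *Fix $C\ge1$, and let $\kappa$ be $(C\ln n)$-steep. Algorithm 2 runs in time $\widetilde O_C(d^2n^{2-\delta})$, where $\delta=\Omega(1/C^2)$. Its output has $\widetilde O_C(dn^{2-\delta})$ nonzero entries, and with high probability*

$$\|\widehat\Lambda-\Lambda\|\le n^{-1/10}\|\Lambda\|.$$

Every Schoenberg profile becomes $O(\log n)$-steep after a polynomially small perturbation. This removes the steepness assumption.

**Corollary 1.** *Fix $C\ge1$. For every Schoenberg profile, including the Gaussian kernel at any bandwidth, one can compute in time $\widetilde O_C(d^2n^{2-\Omega(1/C^2)})$ a sparse symmetric matrix $\widehat\Lambda$ such that, with high probability,*

$$\|\widehat\Lambda-\Lambda\|\le n^{-1/10}\|\Lambda\|+n^{-C}.$$

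**Remark 1.** Under (1), the sorted eigenvalues of $\widehat\Lambda$ are within $\varepsilon\|\Lambda\|$ of those of $\Lambda$. Every unit eigenvector $\hat v$ of $\widehat\Lambda$, with eigenvalue $\hat\lambda$, satisfies $\|\Lambda\hat v-\hat\lambda\hat v\|\le\varepsilon\|\Lambda\|$.

For fixed $\varepsilon$, the power method on $\widehat\Lambda$ and its shifts needs $O(\log n)$ sparse products. Within the time bounds of Theorems 2 and 3, it therefore returns SPEC-diff up to a factor $1\pm O(\varepsilon)$. It also returns unit vectors whose Rayleigh quotients are within $O(\varepsilon)\|\Lambda\|$ of the two extreme eigenvalues.

**Remark 2.** The same samples estimate the Frobenius variant of SPEC-diff. By Lemma 2, with high probability $\langle\widehat\Lambda,\Lambda\rangle=(1\pm\varepsilon)\|\Lambda\|_F^2$ in Theorem 2. The same holds with $\varepsilon=n^{-1/10}$ in Theorem 3.

## 6. Limits of Relative-Error Comparison

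**Theorem 4.** *Assume SETH for randomized word-RAM algorithms. For every $\delta>0$ there is a constant $C$ with the following property. Consider embeddings into $\{0,1\}^{\Phi}$ with $\Phi=O_\delta(\log n)$. For each $n$ and $\Phi$, prescribe any Schoenberg profile satisfying*

$$-\Phi\,w'(\Phi)/w(\Phi)\ge C\ln n.$$

*Then no such algorithm approximates $\|\Lambda\|$ within a factor $n$ in time $O(n^{2-\delta})$. For the Gaussian kernel with $\Phi/(2\sigma^2)=C\ln n$, the same holds for estimates with error $\frac12\|\Lambda\|+n^{-C-3}$.*

For the Gaussian kernel, fixed $\varepsilon$ and dimension $n^{o(1)}$, we obtain the following classification.

| $D^2/\sigma^2$ | Time for relative-error SPEC-diff |
|---|---|
| $o(\log n)$ | at most $n^{1+o(1)}$ |
| $O(\log n)$ | at most $n^{2-\Omega(1)}$ |
| $\omega(\log n)$ | at least $n^{2-o(1)}$, under SETH |

Under SETH, Theorem 4 also shows that the additive term in Corollary 1 cannot be removed, and that the saving in the exponent must tend to zero as $C$ grows. The next result is unconditional.

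**Proposition 1.** *Let $\kappa$ be a Schoenberg profile, let $k$ be a power of two, and let $2k$ divide $n$. There are two embeddings into $\mathbb R^{2k}$ with $\Lambda\neq0$ and $\|\,|\Delta|\,\|\ge0.9\sqrt k\,\|\Delta\|$. For these embeddings, every matrix within $\frac12\|\Lambda\|$ of $\Lambda$ has rank $n$ and at least $nk/2$ nonzero entries.*

At constant steepness, the cancellation factor $\sqrt d$ in Theorem 1 and the size $nd$ in Theorem 2 are thus optimal up to logarithms. Moreover, no feature method with fewer than $n$ features in total can guarantee (1) with $\varepsilon=1/2$.

## 7. Conclusion

For a common radial profile of steepness $O(\log n)$, embeddings of subpolynomial dimension and quasi-polynomial aspect ratio can be compared in truly subquadratic time, however close they are. Below that threshold the time is almost linear. Above it, the Gaussian case is hard under SETH. Our error is relative to the largest eigenvalue in absolute value, so much smaller eigenvalues are not individually resolved. It remains open to find the best exponent at logarithmic steepness and to treat two different profiles.

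## A. Proofs

### A.1. Covering and sampling lemmas

**Lemma 1.** *Let $1\le P\le\log_2n$. In time $\widetilde O(\Gamma nd)$, one can construct $N=\widetilde O(\Gamma)$ partitions of $[n]$ and a number $c\ge1$ with $c^P\le\Gamma$ such that the following holds with high probability. Every pair $i,j$ lies in a common cell $S$ with $a_S\le ca_{ij}$ and $b_S\le cb_{ij}$.*

We say that such a cell *serves* the pair.

*Proof.* Fix integers $1\le k\le\log_2n$ and $\ell\ge2$. For each scale $s\in\{1,2,4,\dots,2^{\lceil\log_2\Phi\rceil}\}$, partition the first embedding by the hash

$$p\mapsto\Big(\big\lfloor\langle\omega_t,p\rangle/(\ell\sqrt s)+u_t\big\rfloor\Big)_{t\le k}.$$

Here the $\omega_t$ are standard Gaussian vectors and the $u_t$ are uniform on $[0,1]$, all independent. Let $X$ denote a standard normal variable.

A pair with $a_{ij}\le s$ is separated by a given coordinate with probability at most $\mathbb E|X|/\ell\le1/\ell$. It therefore shares a cell with probability at least $(1-1/\ell)^k\ge4^{-k/\ell}\ge1/n$.

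A pair at squared distance greater than $\ell^2n^{8/k}s$ agrees in a given coordinate with probability at most $\Pr(|X|<n^{-4/k})\le n^{-4/k}$. The probability that any such pair shares a cell is thus at most $n^{-2}/2$.

Hence a pair with $a_{ij}\le s$ lies in a cell of squared diameter at most $\ell^2n^{8/k}s$ with probability at least $\frac124^{-k/\ell}$. Taking $\lceil8\cdot4^{k/\ell}\ln n\rceil$ independent partitions per scale reduces its failure probability to $n^{-4}$. Add the partition into coinciding points. Using the least scale $s\ge a_{ij}$, every pair lies with high probability in a cell with $a_S\le ca_{ij}$, where $c=2\ell^2n^{8/k}$.

Do the same for the second embedding, and take all common refinements of one partition from each family. This gives $N=\widetilde O(16^{k/\ell})$.

The choice $k=\ell=\lfloor\log_2n\rfloor$ gives $N=\widetilde O(1)$ and $c=O(\log^2n)$. The choice $\ell=2$ and $k=\lfloor\sqrt{P\log_2n}\rfloor$ gives $N=\widetilde O(4^k)$ and $c^P=8^Pn^{8P/k}=2^{O(\sqrt{P\log n})}$. Use the better choice. ∎

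**Lemma 2.** *Let $0<\varepsilon<1$, and let $\pi_{ij}>0$ whenever $\Delta_{ij}\ne0$. Suppose that, over the pairs with $0<\pi_{ij}<1$,*

$$\frac{|\Delta_{ij}|}{\pi_{ij}}\le\frac{\varepsilon\tau}{12\ln n}\qquad\text{and}\qquad\max_i\sum_j\frac{\Delta_{ij}^2}{\pi_{ij}}\le\frac{\varepsilon^2\tau^2}{12\ln n}. \tag{5}$$

*Then with high probability (1) holds and $\langle\widehat\Lambda,\Lambda\rangle=(1\pm\varepsilon)\|\Lambda\|_F^2$.*

*Proof.* Assume $\tau>0$, since otherwise $\widehat\Lambda=\Lambda=0$. We use the matrix Bernstein inequality (Tropp, 2012). For independent, centered, symmetric $n\times n$ matrices $X_e$ with $\|X_e\|\le R$ and $\|\sum_e\mathbb EX_e^2\|\le v$, it gives

$$\Pr\Big(\Big\|\sum_eX_e\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

The matrix $n\widehat\Lambda-\Delta$ is such a sum over the pairs with $0<\pi_{ij}<1$. Each summand has norm at most $|\Delta_{ij}|/\pi_{ij}$. The variance matrix is diagonal, with entries at most $\sum_j\Delta_{ij}^2/\pi_{ij}$. Taking $t=\varepsilon\tau$ gives failure probability at most $2n^{-3.5}$.

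Next, $\frac12\langle n\widehat\Lambda,\Delta\rangle$ has mean $V=\frac12\|\Delta\|_F^2\ge\tau^2/2$. By (5), it is a nonnegative constant plus a sum of independent variables in $[0,R']$, where $R'=\varepsilon^2V/(6\ln n)$. Its variance is at most $R'V$. The scalar Bernstein inequality bounds the probability of a deviation $\varepsilon V$ by $2n^{-2.25}$. ∎

### A.2. Proof of Theorem 1

Write $W_S=W(a_S,b_S)$ and $E_S=E[S,S]$. Monotonicity gives $W_{ij}\ge W_S$ for all $i,j\in S$. Since $\operatorname{rank}E_S\le r$, the trace norm of $E_S$ is at most $\sqrt r\|E_S\|_F$. By (2),

$$W_S\|E_S\|_F^2\le\sum_{i,j\in S}W_{ij}E_{ij}^2=\langle\Delta[S,S],E_S\rangle\le\tau\sqrt r\,\|E_S\|_F.$$

Therefore

$$M(S)\le\sqrt r\,\tau\qquad\text{for every }S. \tag{6}$$

The middle inequality of the theorem holds for all matrices.

For the last inequality, take the partitions of Lemma 1. If $S$ serves $i,j$, then (2) and (3) give

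$$|\Delta_{ij}|\le c^PW_S|E_{ij}|. \tag{7}$$

Thus $|\Delta|$ is entrywise at most $c^P$ times a sum of $N$ block-diagonal matrices with blocks $W_S|E_S|$. Each block has spectral norm at most $M(S)$. The spectral norm is monotone on nonnegative matrices, so $\|\,|\Delta|\,\|\le Nc^P\max_SM(S)$, with the maximum taken over the cells.

It remains to find a good cell. Let $Z_S$ be the matrix with rows $z_j^\top$, $j\in S$. Then

$$\|E[i,S]\|^2=z_i^\top J(Z_S^\top Z_S)Jz_i, \tag{8}$$

so $\|E_S\|_F$ can be computed in time $O(|S|r^2)$. Distances from one member of $S$ determine $a_S$ and $b_S$ within a factor $4$. By (3), we obtain $M(S)$ within a factor $4^P\le\Gamma$. Return the cell with the largest estimate. ∎

### A.3. Proof of Theorem 2

Condition on the event in Lemma 1. In a cell $S$, the score $h_j$ is the $j$th diagonal entry of the orthogonal projector onto the column space of $Z_S$. Hence $\sum_jh_j\le r$, while $\sum_i\nu_i=1$. The vector $E[S,i]=Z_SJz_i$ lies in that column space, so Cauchy–Schwarz gives

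$$E_{ij}^2\le h_j\|E[i,S]\|^2=\nu_ih_j\|E_S\|_F^2.$$

Suppose $\Delta_{ij}\ne0$ and $\pi_{ij}<1$, and let $S$ serve the pair. Neither nomination probability in $S$ equals $1$, so

$$\pi_{ij}\ge m\max\{\nu_i,h_j/r\}\ge m\sqrt{\nu_ih_j/r}>0.$$

By (7) and (6),

$$\frac{|\Delta_{ij}|}{\pi_{ij}}\le\frac{c^PM(S)\sqrt r}{m}\le\frac{c^Pr\tau}{m}.$$

Now fix $i$, and assign each such $j$ to a serving cell. The indices assigned to a cell $S$ contribute at most

$$\frac{c^{2P}W_S^2\|E[i,S]\|^2}{m\nu_i}=\frac{c^{2P}M(S)^2}{m}\le\frac{c^{2P}r\tau^2}{m}$$

to $\sum_j\Delta_{ij}^2/\pi_{ij}$. Since $i$ lies in $N$ cells, the choice of $m$ gives (5). Lemma 2 then gives the error bound.

Step 2 takes time $O(Nnr^2)$, using (8) and QR factorizations. The expected number of nominations is at most $\sum_S2m|S|\le2mNn$. They can be generated by geometrically distributed skips. Each nominated pair then costs $O(d+N)$ operations. The stated time and size bounds follow. ∎

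### A.4. Proof of Theorem 3

We use the parameters (4) with $P=C\ln n$ and $c_0\le10^{-5}$. Put $L=e^{\eta P}=n^{0.01}$. Implicit constants may depend on $C$ unless stated otherwise.

If $r>g$, then $n^2\le rn^{2-\delta}$, so exact computation meets the bounds. From now on assume $r\le g$.

Say that $i$ *distinguishes* $j$ and $j'$ unless both

$$e^{-\eta}a_{ij'}\le a_{ij}\le e^{\eta}a_{ij'}\qquad\text{and}\qquad e^{-\eta}b_{ij'}\le b_{ij}\le e^{\eta}b_{ij'}.$$

**Lemma 3.** *In time $\widetilde O(nTd)$, one can partition $[n]$ into at most $n^{0.01}$ classes such that, with high probability, any two members of a class are distinguished by at most $\theta n$ indices.*

*Proof.* Draw $T$ landmarks independently and uniformly from $[n]$. If a pair is distinguished by more than $\theta n$ indices, the probability that no landmark distinguishes it is at most $e^{-\theta T}=n^{-5}$. By a union bound over all pairs, it suffices to construct classes within which no landmark distinguishes any pair.

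*Labels.* Put $\xi=\eta/11$. Given $j$, let $o$ be a landmark nearest to $p_j$. Put $v=p_j-p_o$ and $\rho=\|v\|$. If $\rho=0$, label $j$ by $o$ alone. Points sharing such a label coincide.

Otherwise, let $\bar\rho$ be the largest power of $1+\xi$ not exceeding $\rho$. For each landmark $t$, write $p_t-p_o=\lambda_tu_t$, where $\lambda_t\ge0$ and $u_t$ is a unit vector, with $u_t=0$ if $\lambda_t=0$. Start from $y=0$. While some landmark $t$ and some sign satisfy $\pm\langle v-y,u_t\rangle>\xi\bar\rho$, update

$$y\leftarrow y\pm\xi\bar\rho\,u_t.$$

Each update decreases $\|v-y\|^2$ by at least $\xi^2\bar\rho^2$. Initially this quantity is at most $2\bar\rho^2$, so there are at most $2/\xi^2=242/\eta^2$ updates. Label $j$ by $o$, $\bar\rho$, and the sequence of signed landmarks used. The label determines the final $y$.

*Equal labels give similar distances.* Let $j$ and $j'$ have the same label, with corresponding vectors $v,v'$ and norms $\rho,\rho'$. Then $|\rho^2-\rho'^2|\le3\xi\bar\rho^2$, and $|\langle v-v',u_t\rangle|\le2\xi\bar\rho$ for every landmark $t$. Since $o$ is a nearest landmark to $p_{j'}$, we have $\bar\rho\le\rho'\le\sqrt{a_{j't}}$ and $\lambda_t\le2\sqrt{a_{j't}}$. Therefore

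$$a_{jt}-a_{j't}=\rho^2-\rho'^2-2\lambda_t\langle v-v',u_t\rangle\le(3\xi+8\xi)a_{j't}=\eta\,a_{j't}.$$

The same holds with $j$ and $j'$ exchanged.

*Counting.* Label the second embedding in the same way, and form classes from equal pairs of labels. Each embedding has at most $\widetilde O\big(T(2T+1)^{242/\eta^2}\big)$ labels. The number of classes is thus $\widetilde O(T^{486/\eta^2})=\widetilde O(n^{972c_0})$, which is at most $n^{0.01}$ for large $n$. Each update takes time $O(Td)$. ∎

The next lemma is the main step. For any set $A$ of columns, the trivial bound on their total squared mass is $|A|\tau^2$. For a class, removing a few entries replaces $|A|$ by roughly its square root.

**Lemma 4.** *Assume the event in Lemma 3. For each class $A$, there is a set $\mathcal B_A\subseteq[n]\times A$ such that*

$$\sum_{(i,j)\in([n]\times A)\setminus\mathcal B_A}\Delta_{ij}^2\le rL^2\sqrt{|A|}\;\tau^2.$$

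*It consists of at most $r\theta n$ whole rows and at most $\theta n$ further entries in each column. It contains every $(i,j)$ for which $i$ distinguishes $j$ from a fixed representative $j_0\in A$.*

*Proof.* Call $(i,j)$ *exceptional* if $i$ distinguishes $j$ and $j_0$. Each column has at most $\theta n$ exceptional entries. Define

$$F_{ij}=W_{ij_0}E_{ij}\qquad(i\in[n],\ j\in A).$$

This is a row scaling of a submatrix of $E$, so its rank $k$ is at most $r$. By (2), $\Delta_{ij}F_{ij}\ge0$ for every entry, including the exceptional ones. By (3), every nonexceptional entry satisfies

$$L^{-1}|\Delta_{ij}|\le|F_{ij}|\le L|\Delta_{ij}|. \tag{9}$$

If $k=0$, then $\Delta$ vanishes on $[n]\times A$, and we take $\mathcal B_A$ to be the exceptional entries. Otherwise, choose $k$ columns $j_1,\dots,j_k$ of $F$ spanning the largest $k$-dimensional volume. By Cramer's rule, every column of $F$ is a combination of these with coefficients in $[-1,1]$. Hence

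$$F=\sum_{t=1}^kF[\,\cdot\,,j_t]\,y_t^\top,\qquad y_t\in[-1,1]^A.$$

Delete every row that has an exceptional entry in one of the chosen columns, and let $R$ be the set of remaining rows. At most $r\theta n$ rows are deleted. By (9),

$$\|F[R,j_t]\|\le L\|\Delta[\,\cdot\,,j_t]\|\le L\tau.$$

Consequently,

$$\sum_{i\in R,\,j\in A}\Delta_{ij}F_{ij}=\sum_{t=1}^kF[R,j_t]^\top\Delta[R,A]\,y_t\le r\cdot L\tau\cdot\tau\cdot\sqrt{|A|}.$$

Every term on the left is nonnegative, and each nonexceptional term is at least $\Delta_{ij}^2/L$. Let $\mathcal B_A$ consist of the deleted rows and the exceptional entries. ∎

The algorithm never computes $\mathcal B_A$. It needs only the following form of the data structure of Kushilevitz et al. (2000), which we prove for completeness.

**Lemma 5.** *There is an absolute constant $c_1$ such that any set $G$ of at most $g$ samples can be preprocessed in time $\widetilde O(dg^{c_1/\eta^2})$ with the following guarantee. Given $i\in[n]$, one obtains in time $\widetilde O(d)$ a number $\tilde a\in\{0\}\cup[1,\Phi]$ which, with probability at least $1-n^{-4}$, satisfies*

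$$\tilde a\le\min_{j\in G}a_{ij}\le e^{\eta}\tilde a.$$

*The same holds for the second embedding.*

*Proof.* Zero distances are detected by keeping the points of $G$ in sorted order. For the other queries, consider the radii $R=e^{t\eta/4}$ with $0\le t\le\lceil2\eta^{-1}\ln\Phi\rceil$.

Assign to a point $p$ the parity of $\lfloor\langle\omega,p\rangle/R+u\rfloor$, with $\omega$ and $u$ as in Lemma 1. Two points at distance $sR$ receive different bits with probability

$$\phi(s)=\mathbb E\,\operatorname{dist}(sX,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{l\ge1\text{ odd}}\frac{e^{-\pi^2l^2s^2/2}}{l^2},$$

by the Fourier series of the triangle wave. This function is increasing, and $\phi(e^{\eta/4})-\phi(1)$ is at least an absolute constant times $\eta$.

Use $k=O(\eta^{-2}\log g)$ independent bits, with an absolute implicit constant. Accept a point of $G$ if its bits differ from those of the query in at most a fraction $\frac12(\phi(1)+\phi(e^{\eta/4}))$ of positions. By Hoeffding's inequality and a union bound over $G$, with probability at least $2/3$ all points within distance $R$ are accepted and all points beyond $e^{\eta/4}R$ are rejected.

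For each of the $2^k$ bit strings, tabulate whether some point is accepted. A majority vote over $O(\log n)$ independent tables makes the answers at all radii correct with the required probability.

Let $R$ be the least accepted radius, and let $\rho\ge1$ be the true distance to $G$. Then $\rho\le e^{\eta/4}R$, and either $R=1$ or $\rho>e^{-\eta/4}R$. Return $\tilde a=\max\{1,e^{-\eta/2}R^2\}$. ∎

**Error bound.** Condition on the event in Lemma 3 and on the correctness of all distance estimates. By monotonicity of $W$, every segment satisfies

$$U_{i,G}\ge\|\Delta[i,G]\|. \tag{10}$$

Call a segment $(i,G)$ with $G\subseteq A$ *regular* if it contains no entry of $\mathcal B_A$. There are at most $n/g+n^{0.01}\le2n/g$ groups. The number of irregular segments is therefore at most

$$\frac{2n}{g}\,(r+g)\,\theta n\le4\theta n^2.$$

In a regular segment, $i$ distinguishes no member of $G$ from the representative of $A$. Hence every $j\in G$ satisfies $a_{ij}\le e^{2\eta}\min_{j'\in G}a_{ij'}\le e^{3\eta}\tilde a$, and likewise $b_{ij}\le e^{3\eta}\tilde b$. By (3), $U_{i,G}\le L^3\|\Delta[i,G]\|$.

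Cauchy–Schwarz gives $\sum_A\sqrt{|A|}\le n^{0.505}$. Lemma 4 now yields

$$\sum_{(i,G)\text{ regular}}U_{i,G}^2\le rL^8n^{0.505}\tau^2=r\,n^{0.585}\tau^2.$$

At least $4\theta n^2$ of the selected segments are regular, and their scores are at least as large as every unselected score. Thus every unselected segment satisfies

$$U_{i,G}^2\le\frac{r\,n^{0.585}\tau^2}{4\theta n^2}\le\frac{gT}{20}\,n^{-1.415}\tau^2\le n^{-1.4}\tau^2.$$

The last step uses $gT\le4n^{3\delta}$ and $3\delta\le0.015$.

By (10), every pair with $\pi_{ij}<1$ has $|\Delta_{ij}|\le n^{-0.7}\tau$. Over these pairs,

$$\frac{|\Delta_{ij}|}{\pi_{ij}}\le n^{-0.6}\tau,\qquad\sum_j\frac{\Delta_{ij}^2}{\pi_{ij}}\le n^{-0.3}\tau^2.$$

For large $n$, this implies (5) with $\varepsilon=n^{-0.1}$. Lemma 2 gives the error bound.

**Running time.** Choose $c_0\le1/(2c_1)$. Then the classes and all the tables can be built in time $\widetilde O(dn^{3/2})$. There are at most $2n^2/g$ segments. By Lemma 5 and (8), each score costs $\widetilde O(d^2)$ once the matrices $Z_G^\top Z_G$ have been formed.

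The selected segments contain $O(\theta gn^2)=\widetilde O(n^{2-\delta})$ entries. The uniform sample contains at most $n^{1.9}$ pairs in expectation and is generated by geometric skips. Each entry costs $O(d)$ operations. ∎

### A.5. Proof of Corollary 1

Put $B=(C+1)\ln n$ and $\zeta=Be^{-B}$. Define

$$\tilde\kappa(s)=\kappa(s)-\zeta\int_0^s\frac{dt}{\max\{1,t\}}.$$

This is a profile, with $\tilde w(s)=w(s)+\zeta/\max\{1,s\}$.

Let $s\ge1$. Split the following integral at $ts=B$, and use that $u^2e^{-u}$ decreases for $u\ge2$:

$$-sw'(s)=\int st^2e^{-ts}\,d\mu(t)\le Bw(s)+\frac{B^2e^{-B}}{s}=B\tilde w(s).$$

Hence $-s\tilde w'(s)\le(B+1)\tilde w(s)$ for $s>1$, and $\tilde\kappa$ is $((C+2)\ln n)$-steep.

Replacing $\kappa$ by $\tilde\kappa$ changes each entry of $\Delta$ by at most $\zeta(1+\ln\Phi)$, which is at most $n^{-C}/2$ for large $n$. The resulting normalized difference $\widetilde\Lambda$ therefore satisfies $\|\widetilde\Lambda-\Lambda\|\le n^{-C}/2$. Applying Theorem 3 to $\tilde\kappa$ gives

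$$\|\widehat\Lambda-\Lambda\|\le n^{-1/10}\big(\|\Lambda\|+n^{-C}/2\big)+n^{-C}/2\le n^{-1/10}\|\Lambda\|+n^{-C}.\qquad∎$$

### A.6. Proof of Theorem 4

We use Rubinstein (2018, Theorem 4.1), in the form given by the instances in its proof. Under SETH, for every $\delta>0$ there is $\gamma>0$ such that the following problem has no $O(N^{2-\delta})$-time algorithm.

> Given two lists $\mathcal A,\mathcal B$ of $N$ vectors in $\{0,1\}^m$, with $m=O_\delta(\log N)$, and an integer $0\le t\le m$, decide whether their minimum Hamming distance is at most $t$ or at least $t+\gamma m$.

The reduction there is deterministic, so it also applies to randomized algorithms under randomized SETH.

Put $n=2N$, $\Phi=m+1$ and $C=10/\gamma$. The first embedding appends a $0$ to every vector. The second appends a $0$ to the vectors of $\mathcal A$ and a $1$ to those of $\mathcal B$. Then $\Delta$ vanishes within each list. A cross pair at Hamming distance $h$ has the entry

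$$f(h)=\kappa(h)-\kappa(h+1)=\int_h^{h+1}w(s)\,ds>0.$$

As a mixture of exponentials, $w$ is log-convex. Thus $(\ln w)'\le-C\ln n/\Phi$ throughout $(0,\Phi]$. For $t+\gamma m\le h\le m$, it follows that

$$f(h)\le n^{-C\gamma m/(m+1)}f(t)\le n^{-5}f(t).$$

In the near case, some entry of $\Delta$ is at least $f(t)$, so $\tau\ge f(t)$. In the far case, $\tau\le Nn^{-5}f(t)$.

To obtain a threshold, also run the supposed algorithm on a reference instance consisting of $N$ copies each of two vectors at distance $t$. Its norm is $\tau_0=Nf(t)$. The ratio $\tau/\tau_0$ exceeds $1/n$ in the near case and is at most $n^{-5}$ in the far case. Given factor-$n$ estimates of both norms, the estimated ratio exceeds $n^{-3}$ exactly in the near case. This decides the problem.

For the stated Gaussian kernel, $f(t)$ is explicit, and $f(t)\ge w(\Phi)\ge n^{-C-1}$ for large $n$. We have $\|\Lambda\|\ge f(t)/n$ in the near case and $\|\Lambda\|\le f(t)/n^5$ in the far case. The additive error $n^{-C-3}$ is at most $f(t)/n^2$. Comparing the estimate with $f(t)/(4n)$ therefore decides the problem. ∎

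### A.7. Proof of Proposition 1

Let $H$ be a $k\times k$ Hadamard matrix, and set

$$Y=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad\text{so that }Y^2=kI.$$

For the first embedding, take a regular simplex with $2k$ vertices and squared edge length $2$ in $\mathbb R^{2k-1}$. The simplex is nondegenerate, so every sufficiently small perturbation of its edge lengths is realizable in the same space. Since $\kappa$ is continuous and strictly decreasing, for small $\zeta>0$ there is a second simplex with $\kappa(b_{ij})=\kappa(2)-\zeta Y_{ij}$ for $i\ne j$. The kernel difference of the two simplices is $\zeta Y$.

In both embeddings, place $n/(2k)$ copies along one additional axis at a common spacing $R$. Entries of $\Delta$ between different copies are $O(w(R^2))=O(R^{-2})$, because $w(s)\le1/s$ for every Schoenberg profile. For $R$ polynomially large in $n$, we therefore have

$$\|\Delta-\zeta I\otimes Y\|\le0.1\,\zeta\sqrt k.$$

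All singular values of $\Delta$ then lie between $0.9\zeta\sqrt k$ and $1.1\zeta\sqrt k$. Any matrix within $\tau/2\le0.55\zeta\sqrt k$ of $\Delta$ is consequently invertible.

Each row of $\Delta$ has $k$ entries of magnitude $\zeta$ within its own copy. An approximation with fewer than $k/2$ nonzero entries in some row has error at least $\zeta\sqrt{k/2}>\tau/2$. Finally, $\|\,|\Delta|\,\|\ge\zeta k\ge0.9\sqrt k\,\tau$. ∎
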